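\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Multiple-Population Discrete-Time Mean Field Games: A Lyapunov Condition for Stationary Equilibria and a Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete-time mean-field games with several populations, compact action sets and non-compact state spaces. The data are either jointly continuous, with weakly continuous transitions, or merely measurable in the private state, with transitions setwise continuous in the other variables. Under growth and tail conditions on the rewards, we show that a Foster--Lyapunov inequality yields a stationary equilibrium for discounted and for total payoffs. We also prove a converse. Suppose that the transitions do not depend on the mean field and, in the measurable case, are dominated by one probability measure. Then the discounted game has a stationary equilibrium for all bounded rewards with the above regularity if and only if such an inequality holds. Markov equilibria are obtained under the regularity, growth and tail conditions alone.
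\end{abstract}

\section{Introduction.}

Mean-field games describe the interaction of many small players through the distribution of their states and actions. The continuous-time theory starts with \cite{HMC,LL}, and the discrete-time theory with Jovanovic and Rosenthal \cite{JR}. In a stationary equilibrium each player optimizes against a fixed distribution, and the resulting behaviour reproduces this distribution. For discounted games on a compact state space, continuity of the data guarantees that such an equilibrium exists \cite{JR}; see also \cite{LW}.

On a non-compact space the population may drift to infinity, so some stability is needed. Existence is known for countable spaces under conditions that stabilize optimal play \cite{AJW}, and on Polish spaces under contraction conditions \cite{AS}. For the average cost it is known under drift and minorization conditions \cite{Saldi}. Contraction conditions for regularized games with several populations appear in \cite{AB}.

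The closest earlier work is that of Wi\k{e}cek \cite{W}. He considers several populations on a locally compact space, with either the discounted payoff or the total payoff of \cite{WA}. His theorems on stationary equilibria require jointly continuous rewards, jointly setwise continuous transitions $Q$, and the inequality $Qw\le w$ for a continuous function $w$ with compact sublevel sets. This inequality makes the compact set of minimizers of $w$ absorbing. It therefore excludes even a stable autoregression with Gaussian noise. As far as we know, no stability condition has been shown to be necessary in any of these models.

We replace the inequality of \cite{W} by
$$h+QW\le W+b,$$
where $b$ is a constant, $h$ has compact sublevel sets (or a measurable analogue of this property), and $W\ge0$ is a Borel function that is finite somewhere. The action sets are compact throughout. Our results are the following.
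\begin{itemize}
\item With $h$ and $b$ independent of the mean field, and under continuity, growth and tail assumptions, this inequality gives a stationary equilibrium (Theorem \ref{thm:stat}). Local compactness is not needed. Weak continuity of the transitions is enough. If they are setwise continuous in the action and the mean field, no continuity in the private state is needed.
\item For the total payoff with bounded rewards, the tail assumption follows from almost sure finiteness of the lifetimes, provided $W$ is locally bounded and independent of the mean field (Corollary \ref{cor:total}).
\item Suppose that the transitions do not depend on the mean field, and are dominated in the measurable case. Then the inequality is \emph{necessary and sufficient} for the discounted game to have a stationary equilibrium for all bounded rewards with the stated continuity (Corollary \ref{cor:iff}). For weakly continuous transitions that do depend on the mean field, we obtain a weaker necessary condition (Theorem \ref{thm:conv}).
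\item Markov equilibria exist under the continuity, growth and tail assumptions, with no stability condition (Theorem \ref{thm:markov}).
\end{itemize}

The existence proofs use the fixed point scheme of \cite{JR,SBR,W}. The two kinds of continuity assumptions go back to Sch\"al \cite{Schal}, and measurable dependence on the state is treated in continuous time in \cite{CL}. Combining drift with uniform countable additivity to obtain invariant measures is an idea of Tweedie \cite{Tweedie}. Our main contribution is the converse. It is related in spirit to the equivalences between stability notions for controlled processes in \cite{ArB,CH}, and to Klee's theorem \cite{Klee} that a non-compact convex set in a normed space lacks the fixed point property.

Section 2 describes the game and Section 3 collects the topological tools. Stationary equilibria are constructed in Section 4, and the converse is proved in Section 5. Section 6 treats Markov equilibria, and Section 7 says what remains open.

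\section{The model}

We use the model of \cite{W} with more general state spaces. Time is $t=0,1,\ldots$, and there are $N$ populations. The game consists of the following objects.
\begin{itemize}
\item The \emph{private states} of population $i$ form a nonempty standard Borel space $S^i$.
\item The \emph{actions} available in state $s$ form a nonempty compact subset $A^i(s)$ of a compact metric space $A$. The set $D^i:=\{(s,a):a\in A^i(s)\}$ is Borel.
\item The \emph{mean field} is a vector $\tau=(\tau^1,\ldots,\tau^N)\in\G:=\prod_i\Delta(D^i)$, where $\Delta(X)$ denotes the Borel probability measures on $X$. A \emph{flow} is a sequence $\bt=(\tau_0,\tau_1,\ldots)$ in $\G$.
\item The real \emph{reward} $r^i(s,a,\tau)$ and the \emph{transition probability} $Q^i(\cdot\mid s,a,\tau)\in\Delta(S^i)$ are Borel in $(s,a)\in D^i$ for each $\tau$.
\end{itemize}
For $\eta\in\Delta(D^i)$ we write $\eta_S$ for its state marginal and $\eta(g)$ for $\int g\,d\eta$. Functions of $s$ are also viewed as functions on $D^i$. We put
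$$Q^i_\tau u(s,a):=\int u(s')Q^i(ds'\mid s,a,\tau),\qquad \eta Q^i_\tau:=\int Q^i(\cdot\mid s,a,\tau)\,\eta(ds\times da).$$

Strategies may be randomized and may depend on the private history. A \emph{Markov strategy} is a sequence of Borel kernels $\pi_t$ with $\pi_t(A^i(s)\mid s)=1$. The measure $\mu(ds)\pi_t(da\mid s)$ is denoted by $\mu\otimes\pi_t$. A player of population $i$ who starts from $s$ at time $t$ and uses $\pi$ against a flow $\bt$ moves according to $Q^i(\cdot\mid s_k,a_k,\tau_k)$ and receives
$$J^i_t(s,\pi,\bt):=\E\sum_{k=t}^{T-1}\beta^{k-t}r^i(s_k,a_k,\tau_k).$$
For the \emph{discounted payoff}, $\beta\in(0,1)$ and $T=\infty$. For the \emph{total payoff}, $\beta=1$ and $T:=\inf\{k\ge t:s_k=s^*\}$, where $s^*\in S^i$ is an isolated state with a single action. This state represents death, and a transition out of it represents the birth of a new player. In all our results the payoff is well defined, because the series is either absolutely integrable or has non-positive terms.

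\begin{definition}
Markov strategies $\pi^1,\ldots,\pi^N$ and a flow $\bt$ form a \emph{Markov mean-field equilibrium} if, for all $i$ and $t$,
$$\tau^i_t=(\tau^i_t)_S\otimes\pi^i_t,\qquad(\tau^i_{t+1})_S=\tau^i_tQ^i_{\tau_t},$$
and $\pi^i$ maximizes $J^i_t(s,\cdot,\bt)$ over all strategies for every $s\in S^i$. The equilibrium is \emph{stationary} if $\pi^i_t$ and $\tau_t$ do not depend on $t$.
\end{definition}

\section{Preliminaries}

We treat two cases together.
\begin{description}
\item[Case (P).] Each $S^i$ carries a Polish topology generating its Borel sets, and the correspondences $A^i(\cdot)$ are continuous.
\item[Case (B).] Each $S^i$ keeps its Borel sets but carries the discrete topology. Thus $s_n\to s$ means that $s_n=s$ eventually, and continuity in the private state is no restriction.
\end{description}
Continuity always means sequential continuity. A real function of $s$ or $(s,a)$, and possibly of a parameter, is \emph{regular} if it is jointly continuous and is Borel for each value of the parameter.

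The spaces $\Delta(S^i)$ and $\Delta(S^i\times A)\supset\Delta(D^i)$ carry the topology generated by the integrals of bounded regular functions. In case (P) this is the weak topology. In case (B) it is the setwise topology on $\Delta(S^i)$ and the weak-strong topology on $\Delta(S^i\times A)$. Products carry the product topology. We omit the index $i$ when only one population is involved.

A Borel subset of $S\times A$ with nonempty compact sections has a sequence of Borel selectors whose values are dense in each section \cite[28.8 and 12.13]{Kechris}. Together with Berge's theorem, this shows that the maximum of a regular function over $a\in A(s)$ is regular. For each value of the parameter, the maximum is attained by a Borel selector. We write
$$M_\tau u(s):=\sup_{a\in A(s)}Q_\tau u(s,a).$$

The first lemma is a version of the results of Serfozo \cite{Serfozo} that covers both cases.

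\begin{lemma}\label{lem:limit}
Let $X=S$ or $X=D$. Let $g(x,\theta)$ be regular, $\theta_n\to\theta$, and $\eta_n\to\eta$ in $\Delta(X)$.
\begin{enumerate}
\item[(a)] If $g\ge0$, then $\liminf_n\eta_n(g(\cdot,\theta_n))\ge\eta(g(\cdot,\theta))$.
\item[(b)] If $|g|\le v$ for a regular function $v$ on $X$ with $\eta_n(v)\to\eta(v)<\infty$, then $\eta_n(g(\cdot,\theta_n))\to\eta(g(\cdot,\theta))$.
\end{enumerate}
\end{lemma}

\emph{Proof:} Let $d$ be the metric on $S$, or the sum metric on $S\times A$. In case (B), distinct states are at distance $1$. On $S$, respectively $S\times A$, define
$$G_k(x):=\min\Big\{k,\ \inf_{n\ge k,\ y\in X}\big[g(y,\theta_n)+k\,d(x,y)\big]\Big\}.$$
For $g\ge0$ this function is bounded and Lipschitz. It is Borel in case (B) too, since only points $y$ with the same state as $x$ matter, and their actions may be restricted to the dense selectors.

For $x\in X$ we have $\liminf_kG_k(x)\ge g(x,\theta)$. Otherwise, along a subsequence, there would be $n_k\ge k$ and $y_k\to x$ with $\limsup_k g(y_k,\theta_{n_k})<g(x,\theta)$, contrary to continuity. Since $G_k\le g(\cdot,\theta_n)$ on $X$ for $n\ge k$, we get $\liminf_n\eta_n(g(\cdot,\theta_n))\ge\eta(G_k)$. Fatou's lemma gives (a). Applying (a) to $v+g$ and $v-g$ gives (b). $\Box$

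\medskip
A set $\mathcal M\subset\Delta(S)$ is \emph{uniformly countably additive} if $\sup_{\mu\in\mathcal M}\mu(E_n)\to0$ whenever Borel sets $E_n$ decrease to $\emptyset$. For $\K\subset\Delta(S)$ let $\widehat\K:=\{\eta\in\Delta(D):\eta_S\in\K\}$.

\begin{lemma}\label{lem:compact}
(a) A subset of $\Delta(S)$ is relatively compact if and only if it is tight in case (P), or uniformly countably additive in case (B). Its closed convex hull is then compact.

(b) If $\K\subset\Delta(S)$ is compact and convex, then $\widehat\K$ is compact, convex and metrizable.
\end{lemma}

\emph{Proof:} The criteria in (a) are Prohorov's theorem and its setwise counterpart \cite{Ganssler}. Both properties pass to closed convex hulls.

Since $A$ is compact, a subset of $\Delta(S\times A)$ is relatively compact whenever the set of its state marginals is. This follows from Prohorov's theorem in case (P), and is proved in \cite{Balder,Schal} in case (B). The set $\widehat\K$ is closed, because $\Delta(D)$ is defined by the vanishing of the integral of the bounded regular function $\mathrm{dist}(a,A(s))$. So $\widehat\K$ is compact, and it is clearly convex. It is metrizable because countably many bounded regular functions separate measures. $\Box$

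\section{The existence of stationary mean field equilibria}

\subsection{Assumptions}

The first three assumptions refer to a set $\Xi$ of flows, with $\Xi_t:=\{\tau_t:\bt\in\Xi\}$. They are required for all $i$ and $t$.
\begin{description}
\item[(H1)] The map $Q^i:D^i\times\Xi_t\to\Delta(S^i)$ is continuous.
\item[(H2)] There are a regular function $w^i:S^i\to[1,\infty)$ and constants $c_t$ such that, on $D^i\times\Xi_t$, the functions $r^i$ and $Q^i_\tau w^i$ are regular and $|r^i|+Q^i_\tau w^i\le c_tw^i$.
\item[(H3)] For a player starting from $s$ at time $t$, the tails
$$e^i_{t,n}(s,\bt):=\sup_\pi\E\sum_{k=n}^{T-1}\beta^{k-t}|r^i(s_k,a_k,\tau_k)|$$
tend to $0$ as $n\to\infty$, uniformly along each convergent sequence in $S^i\times\Xi$.
\end{description}
We say that they hold \emph{on} $\T\subset\G$ if they hold for the set of constant flows with values in $\T$. For the discounted payoff with bounded regular rewards, (H2) and (H3) are automatic, with $w^i\equiv1$.

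\begin{definition}
A Borel function $h:S^i\to[0,\infty]$ is a \emph{moment relative to} $\T\subset\G$ if, for every real $k$,
\begin{itemize}
\item in case (P), the set $\{h\le k\}$ is compact;
\item in case (B), the family $\{Q^i(\cdot\mid s,a,\tau):h(s)\le k,\ a\in A^i(s),\ \tau\in\T\}$ is uniformly countably additive.
\end{itemize}
A \emph{Lyapunov pair} for $Q^i_\tau$ consists of a moment $h$ relative to $\{\tau\}$ and a Borel function $W:S^i\to[0,\infty]$, not identically infinite, such that for some finite constant $b$
\begin{equation}\label{eq:drift}
h(s)+Q^i_\tau W(s,a)\le W(s)+b\qquad\mbox{for all }(s,a)\in D^i.
\end{equation}
\end{definition}

Our stability assumption is the following.
\begin{description}
\item[(L)] There are Borel functions $h^i:S^i\to[0,\infty]$ and finite constants $b^i$ such that the set
$$\T:=\{\tau\in\G:\tau^i(h^i)\le b^i\mbox{ for all }i\}$$
is nonempty and each $h^i$ is a moment relative to $\T$. Moreover, for all $i$ and $\tau\in\T$, the kernel $Q^i_\tau$ has a Lyapunov pair $(h^i,W^i_\tau)$ with constant $b^i$.
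\end{description}
No continuity of $W^i_\tau$ is assumed, either in the state or in $\tau$.

\subsection{Main results}

\begin{theorem}\label{thm:stat}
In case (P) or (B), suppose that (L) holds and that (H1--H3) hold on $\T$. Then the game, with discounted or with total payoff, has a stationary mean-field equilibrium whose mean field belongs to $\T$.
\end{theorem}

Two lemmas prepare the proof. The first describes optimal actions as the zeros of a regular function. We state it for flows, since it is used again in Section 6.

\begin{lemma}\label{lem:dp}
Let (H1--H3) hold for $\Xi$. There are regular functions $g^i_t\ge0$ on $D^i\times\Xi$, with $\min_{a\in A^i(s)}g^i_t(s,a,\bt)=0$, that have the following property. If every $\pi_t(\cdot\mid s)$ is concentrated on the zeros of $g^i_t(s,\cdot,\bt)$, then $\pi$ maximizes $J^i_t(s,\cdot,\bt)$ for all $t$ and $s$. For a constant flow, $g^i_t$ does not depend on $t$.
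\end{lemma}

\emph{Proof:} Let $\kappa\equiv1$ for the discounted payoff, and let $\kappa$ be the indicator of $S\setminus\{s^*\}$ for the total payoff. Put $V_{m,m}:=0$ and, for $t<m$,
$$U_{t,m}:=\kappa\cdot\big(r(\cdot,\cdot,\tau_t)+\beta Q_{\tau_t}V_{t+1,m}\big),\qquad V_{t,m}:=\max_{a\in A(s)}U_{t,m}.$$
By backward induction, using (H1), (H2) and Lemma \ref{lem:limit}(b), these functions are regular, with parameter $\bt$, and are bounded in absolute value by constant multiples of $w$.

The function $V_{t,m}$ is the optimal payoff from stages $t,\ldots,m-1$, and $U_{t,m}$ is the optimal payoff when the first action is prescribed. Hence for $m'\ge m>t$,
$$|U_{t,m'}-U_{t,m}|\le e_{t,m},\qquad|V_{t,m'}-V_{t,m}|\le e_{t,m}.$$
By (H3), the limits $U_t$ and $V_t$ as $m\to\infty$ exist and are regular, and $V_t=\max_aU_t$. Put $g_t:=V_t-U_t$. For a constant flow, $U_{t,m}$ depends on $(t,m)$ only through $m-t$, so $g_t$ does not depend on $t$.

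All the tails $e_{t,n}$ are finite by (H2) and (H3). The payoff of any strategy is therefore the limit of its finite-horizon payoffs, and is at most $V_t$.

Let $\overline V_n$ be the increasing limit of the finite-horizon values for the reward $|r|$, so that $|V_{n,m}|\le\overline V_n$. Follow any strategy until time $n$, and then an optimal finite-horizon strategy for $|r|$. Monotone convergence gives
\begin{equation}\label{eq:rest}
\E\big[\beta^{n-t}1_{\{T\ge n\}}\overline V_n(s_n,\bt)\big]\le e_{t,n}(s,\bt).
\end{equation}
With $n=t+1$, this justifies dominated convergence in the definition of $U_{t,m}$. So $U_t=r(\cdot,\cdot,\tau_t)+\beta Q_{\tau_t}V_{t+1}$ where $\kappa=1$, and $U_t=0$ elsewhere.

Now let $\pi$ use only zeros of the functions $g_k$. Iterating the last identity and using (\ref{eq:rest}), we see that $V_t$ differs from the payoff of $\pi$ in stages $t,\ldots,n-1$ by at most $e_{t,n}$. Thus $J_t(s,\pi,\bt)=V_t(s,\bt)$. $\Box$

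\medskip
In case (P) a discontinuous stationary strategy need not have an invariant distribution. We therefore look for invariant state-action measures instead.

\begin{lemma}\label{lem:inv}
Let (L) hold, and let (H1) hold on $\T$. For each $i$ there is a compact convex set $\K^i\subset\{\mu\in\Delta(S^i):\mu(h^i)\le b^i\}$ with the following property. For every $\tau\in\T$ and every regular $g\ge0$ on $D^i$ with $\min_ag(s,a)=0$ for all $s$, there is $\eta\in\widehat{\K^i}$ such that
$$\eta(g)=0\qquad\mbox{and}\qquad\eta_S=\eta Q^i_\tau.$$
\end{lemma}

\emph{Proof:} In case (P) let $\mathcal M:=\{\mu:\mu(h)\le b+1\}$, which is tight. In case (B) let
$$\mathcal M:=\{\eta Q_\tau:\eta\in\Delta(D),\ \eta(h)\le b+1,\ \tau\in\T\}.$$
This set is uniformly countably additive, because for all $k>0$ its members satisfy
$$\eta Q_\tau(E)\le\frac{b+1}{k}+\sup\{Q(E\mid s,a,\tau'):h(s)\le k,\ a\in A(s),\ \tau'\in\T\}.$$
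Let $\K'$ be the closed convex hull of $\mathcal M$, and let $\K:=\{\mu\in\K':\mu(h)\le b\}$. The map $\mu\mapsto\mu(h)$ is lower semicontinuous in both cases. So $\K'$ and $\K$ are compact and convex by Lemma \ref{lem:compact}.

Given $\tau$ and $g$, take a Borel selector $f$ of the zeros of $g$ and a state $s_0$ with $W_\tau(s_0)<\infty$. Let $\mu_0:=\delta_{s_0}$ and $\mu_{t+1}:=(\mu_t\otimes f)Q_\tau$. By (\ref{eq:drift}),
$$\mu_t(h)+\mu_{t+1}(W_\tau)\le\mu_t(W_\tau)+b.$$
All terms are finite by induction, and summation gives
$$\sum_{t=0}^n\mu_t(h)\le W_\tau(s_0)+(n+1)b.$$
Consequently the averages
$$\nu_n:=\frac1n\sum_{t=1}^n\mu_t=\Big(\frac1n\sum_{t=0}^{n-1}\mu_t\otimes f\Big)Q_\tau$$
belong to $\mathcal M$ for large $n$, and $\limsup_n\nu_n(h)\le b$.

A subsequence of $\eta_n:=\nu_n\otimes f$ converges in $\widehat{\K'}$ to some $\eta$. Then $\eta(h)\le b$, so $\eta\in\widehat\K$, and $\eta(g)=0$ by Lemma \ref{lem:limit}(a). Finally, $\eta_nQ_\tau-\nu_n=(\mu_{n+1}-\mu_1)/n$. Integrating a bounded regular function against this identity and using Lemma \ref{lem:limit}(b), we obtain $\eta Q_\tau=\eta_S$. $\Box$

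\medskip
\emph{Proof of Theorem \ref{thm:stat}:} Let $g^i(s,a,\tau)$ be the functions of Lemma \ref{lem:dp} for constant flows, and let $Z:=\prod_i\widehat{\K^i}\subset\T$. This is a nonempty compact convex metrizable subset of a locally convex space of vectors of signed measures. For $\tau\in Z$ define
$$\Psi(\tau):=\big\{\eta\in Z:\ \eta^i(g^i(\cdot,\cdot,\tau))=0\mbox{ and }\eta^i_S=\eta^iQ^i_\tau\mbox{ for all }i\big\}.$$
The values of $\Psi$ are convex, and they are nonempty by Lemma \ref{lem:inv}.

Suppose that $\tau_n\to\tau$, $\eta_n\to\eta$ and $\eta_n\in\Psi(\tau_n)$. Lemma \ref{lem:limit}(a) gives $\eta^i(g^i(\cdot,\cdot,\tau))=0$. For a bounded regular $u$ on $S^i$, the function $Q^i_\tau u(s,a)$ is bounded and regular by (H1). So the identity $\eta^i_n(u)=\eta^i_n(Q^i_{\tau_n}u)$ passes to the limit by Lemma \ref{lem:limit}(b). Hence the graph of $\Psi$ is closed, and Glicksberg's theorem \cite{Glicksberg} gives $\tau\in\Psi(\tau)$.

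Disintegrate $\tau^i=\tau^i_S\otimes f^i$. Outside a Borel $\tau^i_S$-null set, $f^i(\cdot\mid s)$ is concentrated on the zeros of $g^i(s,\cdot,\tau)$. On that null set, replace $f^i$ by a Borel selector of these zeros. This does not change $\tau^i$, and by Lemma \ref{lem:dp} it makes $f^i$ optimal from every state. Since $\tau^i_S=\tau^iQ^i_\tau$, we have a stationary equilibrium. $\Box$

\medskip
For the total payoff, assumption (A4) of \cite{W} forces the lifetimes to have geometric tails. The next result assumes no rate.

\begin{corollary}\label{cor:total}
Suppose that (L) holds with finite, locally bounded functions $W^i$ independent of $\tau$. Suppose that (H1) holds on $\T$ and that the rewards are bounded and regular. If, for every $\tau\in\T$, every stationary strategy reaches $s^*$ almost surely from every state, then the total payoff game has a stationary mean-field equilibrium.
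\end{corollary}

\emph{Proof:} Only (H3) has to be checked. The maximal probability $u_n(s,\tau)$ of the event $\{T>n\}$ satisfies $u_0=\kappa$ and $u_{n+1}=\kappa M_\tau u_n$. These functions are regular and decrease to a limit $u$.

Fix $\tau$. Decreasing limits of continuous functions commute with maxima over compact sets. So $u=\kappa M_\tau u$, and the Borel set $\{(s,a)\in D:\kappa(s)Q_\tau u(s,a)=u(s)\}$ has nonempty compact sections. Under a Borel selector of this set, $u(s,\tau)\le\mathbb P(T>n)$ for all $n$. Hence $u=0$.

Let $\mathcal C\subset\T$ consist of a convergent sequence and its limit, and put $\overline u_n:=\sup_{\tau\in\mathcal C}u_n(\cdot,\tau)$. By Dini's theorem, $\overline u_n\downarrow0$ uniformly on compact sets of states. The convergence is also uniform on each set $\{h\le k\}$. In case (P) this set is compact. In case (B) we use $\overline u_{n+1}\le\sup_{\tau\in\mathcal C}M_\tau\overline u_n$ and uniform countable additivity.

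Choose $n_k\ge1$ with $\overline u_{n_k}\le1/2$ on $\{h\le k\}$. After any visit to this set, the player survives $n_k$ more steps with probability at most $1/2$. So for every $\tau\in\mathcal C$, every strategy and every initial state $s$, the expected number of visits to $\{h\le k\}$ before $T$ is at most $2n_k$.

Put $H_m:=\E\sum_{t<T\wedge m}h(s_t)$. By (\ref{eq:drift}) and the bound on visits,
$$H_m\le W(s)+b\,\E(T\wedge m)<\infty,\qquad\E(T\wedge m)\le2n_k+H_m/k.$$
Taking one integer $k_0>2b$, we get $H_m\le2W(s)+4bn_{k_0}$ for all $m$. Counting separately the times after $n$ at which $h>k$ and those at which $h\le k$, we obtain for every $k\geq 1$
$$\E(T-n)^+\le\frac{2W(s)+4bn_{k_0}}{k}+2n_k\overline u_n(s).$$
Letting $n\to\infty$ and then $k\to\infty$ proves (H3). $\Box$

\begin{remark}\rm
These results contain Theorems 1 and 6 of \cite{W}, read with a weight $w$ that has compact sublevel sets. The proofs there use this property. The choice $w\equiv1$ is also formally allowed in \cite{W}, but then the shift $s\mapsto s+1$ on $\mathbb N$ contradicts Theorem 1.

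Indeed, the inequality $Q^i_\tau w\le w$ makes the compact set $K^i$ of minimizers of $w$ on $S^i$ absorbing. So (L) holds in case (P) with $b^i=0$, and with $h^i=W^i$ equal to $0$ on $K^i$ and to $\infty$ elsewhere. On $\T$ the assumptions of \cite{W} give $|r^i|\le Rw$, and (H1--H3) follow for the discounted payoff.

For the total payoff, apply Corollary \ref{cor:total} to the game restricted to the sets $K^i$. Assumption (A4) of \cite{W} gives (H3) on the whole space for the resulting constant flow. Lemma \ref{lem:dp} then extends the equilibrium strategies beyond $K^i$.
\end{remark}

\begin{example}\rm
Take case (B) with $S=\mathbb R^d$ and $s_{t+1}=F(s_t,a_t,\tau)+\xi_t$. Let the $\xi_t$ be i.i.d.\ with an arbitrary density and a finite mean. Let $F$ and $r$ be Borel in $(s,a)$ and continuous in $(a,\tau)$, with
$$|F|\le\alpha|s|+c,\qquad|r|\le c(1+|s|),\qquad0\le\alpha<1.$$
Translation is continuous in $L^1$. This gives (H1), and shows that $h(s)=(1-\alpha)|s|$ is a moment. Condition (L) holds with $W(s)=|s|$ and $b=c+\E|\xi_0|$. For the discounted payoff, (H2) and (H3) hold with $w(s)=1+|s|$. So a stationary equilibrium exists.

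Here the data may jump in $s$ and may depend on the mass of an arbitrary Borel set of states. If the noise is unbounded, no compact set is absorbing, so Theorem 1 of \cite{W} does not apply even to smooth data.
\end{example}

\section{The necessity of the Lyapunov condition}

\subsection{Assumptions}

In this section the transitions are given and the rewards are to be chosen. We assume the following.
\begin{description}
\item[(H4)] Assumption (H1) holds on $\G$. In case (B), in addition, each $Q^i$ is independent of $\tau$, and there is $\lambda^i\in\Delta(S^i)$ with $Q^i(\cdot\mid s,a)\ll\lambda^i$ for all $(s,a)\in D^i$.
\end{description}
In case (P) this is just weak continuity of the transitions.

\subsection{Main results}

\begin{theorem}\label{thm:conv}
Let (H4) hold. Suppose that for every $\tau\in\G$ at least one of the kernels $Q^1_\tau,\ldots,Q^N_\tau$ has no Lyapunov pair. Then there are regular rewards $r^i:D^i\times\G\to[-1,0]$ for which the game has no stationary mean-field equilibrium. The same rewards work for every $\beta\in(0,1)$ and, when the model has a state $s^*$, for the total payoff.
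\end{theorem}

\begin{corollary}\label{cor:iff}
Let (H4) hold, let the transitions be independent of $\tau$, and fix $\beta\in(0,1)$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] For all bounded regular rewards $r^i:D^i\times\G\to\mathbb R$, the $\beta$-discounted game has a stationary mean-field equilibrium.
\item[(ii)] Each $Q^i$ has a Lyapunov pair.
\end{enumerate}
In particular, property (i) does not depend on $\beta$.
\end{corollary}

The idea is to attach to each mean field a moment that it integrates, and to reward the players for moving towards large values of this moment. The following lemma makes the choice of the moment depend continuously on the mean field, through its truncations.

\begin{lemma}\label{lem:moment}
Under (H4), for each $i$ there is a function $h^i_\ell(s,\tau)$ on $S^i$, regular with parameter $(\ell,\tau)\in\mathbb R\times\G$, such that:
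\begin{enumerate}
\item[(a)] $h^i_\ell$ is nondecreasing in $\ell$, vanishes for $\ell\le1$, and satisfies $0\le h^i_\ell\le\ell^+$;
\item[(b)] for each $\tau$, the limit $h^i(\cdot,\tau):=\lim_{\ell\to\infty}h^i_\ell(\cdot,\tau)$ is a moment relative to $\{\tau\}$, and $\tau^i(h^i(\cdot,\tau))\le1$.
\end{enumerate}
\end{lemma}

\emph{Proof:} We first define regular functions $\rho_m:S\to[0,1/2]$, $m\ge1$, that decrease pointwise to $0$. In case (P), take a complete metric $d$ and a dense sequence $(z_j)$, and put
$$\rho_m(s):=\min\{1/2,\,d(s,z_1),\ldots,d(s,z_m)\}.$$
A closed set on which $\rho_m\to0$ uniformly is totally bounded, hence compact.

In case (B) put
$$\rho_m(s):=\tfrac12\sup\{Q(E\mid s,a):a\in A(s),\ \lambda(E)<1/m\}.$$
This function is Borel, since $E$ may be restricted to a countable generating algebra and $a$ to the dense selectors. Suppose that $\rho_m(s)\not\to0$ for some $s$. Then there are $\delta>0$, actions $a_n\in A(s)$ and sets $E_n$ with $\lambda(E_n)<2^{-n}$ and $Q(E_n\mid s,a_n)\ge\delta$. The sets $\bigcup_{k\ge n}E_k$ decrease to a $\lambda$-null set. So the continuous functions $a\mapsto Q(\bigcup_{k\ge n}E_k\mid s,a)$ decrease to $0$ on the compact set $A(s)$, but not uniformly. This contradicts Dini's theorem. Hence $\rho_m\downarrow0$. If the convergence is uniform on a set $C$, then $\{Q(\cdot\mid s,a):s\in C,\ a\in A(s)\}$ is uniformly countably additive.

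In both cases we now choose weights as in the Abel--Dini theorem on series:
$$x_m(\tau):=\tau^i(\rho_m)+2^{-m},\qquad\gamma_m(\tau):=1-\frac{x_{m+1}(\tau)}{x_m(\tau)}\in(0,1).$$
They are continuous in $\tau$. Since $x_m\downarrow0$, we have $\prod_m(1-\gamma_m)=0$, and therefore $\sum_m\gamma_m=\infty$. Moreover, $\sum_m\gamma_mx_m=x_1\le1$. Define
$$h_\ell(s,\tau):=\sum_{m\ge1}\min\{1,(\ell-m)^+\}\,\gamma_m(\tau)\rho_m(s).$$
The sum is locally finite in $\ell$, so this function is regular, and (a) holds.

The limit $h=\sum_m\gamma_m\rho_m$ is lower semicontinuous in $s$, and $\tau^i(h)\le\sum_m\gamma_mx_m\le1$. On the set $\{h(\cdot,\tau)\le k\}$ we have $\rho_m\le k/(\gamma_1+\cdots+\gamma_m)$, so $\rho_m\to0$ uniformly there. This proves (b). $\Box$

\medskip
\emph{Proof of Theorem \ref{thm:conv}:} For each population, define $W^i_\ell(s,\tau):=0$ for $\ell\le1$ and, recursively for real $\ell>1$,
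\begin{equation}\label{eq:W}
W^i_\ell(\cdot,\tau):=\big(h^i_\ell(\cdot,\tau)-2+M^i_\tau W^i_{\ell-1}(\cdot,\tau)\big)^+.
\end{equation}
This is value iteration for a control problem with stopping, in which the horizon is a real number. Formula (\ref{eq:W}) also holds for $\ell\le1$, where both sides vanish. By induction on $n$, using Lemma \ref{lem:limit}(b), the function $W^i_\ell(s,\tau)$ restricted to $\ell\le n$ is bounded, nondecreasing in $\ell$, and regular with parameter $(\ell,\tau)$.

Let $W^i_\infty:=\lim_{\ell\to\infty}W^i_\ell$. By (\ref{eq:W}), $h^i_\ell+Q^i_\tau W^i_{\ell-1}\le W^i_\ell+2$ on $D^i$. Monotone convergence gives
$$h^i(\cdot,\tau)+Q^i_\tau W^i_\infty(\cdot,\tau)\le W^i_\infty(\cdot,\tau)+2.$$
If $W^i_\infty(\cdot,\tau)$ is finite somewhere, this exhibits a Lyapunov pair for $Q^i_\tau$. By hypothesis, for every $\tau$ there is therefore an $i$ with $W^i_\infty(\cdot,\tau)\equiv\infty$.

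Next we choose the horizon as a function of $\tau$. Let
$$\psi(\ell,\tau):=e^{-\ell}+\min_i\ \tau^i\big(e^{-W^i_\ell(\cdot,\tau)}\big).$$
This function is continuous by Lemma \ref{lem:limit}(b), and it is strictly decreasing in $\ell$. It equals $2$ at $\ell=0$. By the previous paragraph and dominated convergence, it tends to $0$ as $\ell\to\infty$. So there is a unique $\ell(\tau)$ with $\psi(\ell(\tau),\tau)=1/4$.

The function $\ell(\cdot)$ is continuous. Indeed, let $\tau_n\to\tau$ and $\ell'<\ell(\tau)<\ell''$. Then $\psi(\ell',\tau_n)>1/4>\psi(\ell'',\tau_n)$ for large $n$, so $\ell'<\ell(\tau_n)<\ell''$. It follows that
$$\Phi^i_\tau(s):=W^i_{\ell(\tau)}(s,\tau)$$
is regular, and is uniformly bounded along each convergent sequence of mean fields.

We claim that for every $\tau\in\G$ there is an $i$ such that
\begin{equation}\label{eq:push}
\tau^i\big(M^i_\tau\Phi^i_\tau-\Phi^i_\tau\big)\ge\tfrac12.
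\end{equation}
By monotonicity and (\ref{eq:W}),
$$\Phi^i_\tau\le W^i_{\ell(\tau)+1}(\cdot,\tau)\le\big(h^i(\cdot,\tau)-2+M^i_\tau\Phi^i_\tau\big)^+.$$
Where $\Phi^i_\tau>0$, the positive part may be omitted. Where $\Phi^i_\tau=0$, we have $M^i_\tau\Phi^i_\tau-\Phi^i_\tau\ge0$. Hence, at every state,
$$M^i_\tau\Phi^i_\tau-\Phi^i_\tau\ge2\cdot1_{\{\Phi^i_\tau>0\}}-h^i(\cdot,\tau).$$
Take an $i$ attaining the minimum in $\psi(\ell(\tau),\tau)$. Then $\tau^i_S(\{\Phi^i_\tau=0\})\le1/4$. By Lemma \ref{lem:moment}(b), the integral in (\ref{eq:push}) is at least $2\cdot\frac34-1$. This proves the claim.

Now define the rewards
$$r^i(s,a,\tau):=\max\big\{-1,\ Q^i_\tau\Phi^i_\tau(s,a)-M^i_\tau\Phi^i_\tau(s)\big\}.$$
They are regular by Lemma \ref{lem:limit}(b), take values in $[-1,0]$, and satisfy $\max_ar^i(s,a,\tau)=0$. Against a constant mean field, a Borel selector of the maximizers earns $0$ from every state, under either payoff criterion.

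Suppose that strategies $f^i$ and a mean field $\tau$ form a stationary equilibrium. Then $f^i$ also earns $0$ from every state. Since $r^i\le0$, each $f^i(\cdot\mid s)$ is concentrated on the zeros of $r^i(s,\cdot,\tau)$. At $s^*$ this holds because there is only one action. So $Q^i_\tau\Phi^i_\tau=M^i_\tau\Phi^i_\tau$ holds $\tau^i$-almost everywhere. The invariance $\tau^i_S=\tau^iQ^i_\tau$ now gives
$$\tau^i(M^i_\tau\Phi^i_\tau)=\tau^i(Q^i_\tau\Phi^i_\tau)=\tau^i(\Phi^i_\tau)\qquad\mbox{for every }i,$$
which contradicts (\ref{eq:push}). $\Box$

\medskip
\emph{Proof of Corollary \ref{cor:iff}:} Theorem \ref{thm:conv} shows that (i) implies (ii). Conversely, let $(h^i,W^i)$ be Lyapunov pairs. By (\ref{eq:drift}), $h^i$ is finite wherever $W^i$ is. After increasing the constants $b^i$, the set $\T$ is thus nonempty, and (L) holds. Theorem \ref{thm:stat} gives (i). $\Box$

\begin{example}\label{ex:foster}\rm
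Uniformly bounded mean return times do not guarantee an equilibrium. Take case (P) with one population and the discrete space $S=\{s^*,0,1,2,\ldots\}$. The moves $s^*\to0$, $1\to s^*$ and $n\to n-1$ for $n\ge2$ are deterministic. The only choice is made in state $0$, where $A(0)=\{0,1,\frac12,\frac13,\ldots\}$. Action $0$ leads to $s^*$. Action $1/n$ leads to $n$ with probability $1/n$, and to $s^*$ otherwise.

These transitions are continuous in total variation. Under every strategy the mean return time to $s^*$ is at most $3$. In particular, every stationary strategy has a unique invariant distribution. For action $1/n$, this distribution gives mass $1/(3n)$ to each of the states $1,\ldots,n$.

If there were a Lyapunov pair, (L) would hold with some constant $b$. Lemma \ref{lem:inv}, applied to $g(0,a)=|a-1/n|$ and $g=0$ in the other states, would give
$$\frac1{3n}\sum_{k=1}^nh(k)\le b\qquad\mbox{for all }n.$$
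This is impossible, because $h(k)\to\infty$. By Theorem \ref{thm:conv}, some bounded continuous reward admits no stationary equilibrium, for discounted or for total payoff.
\end{example}

\section{The existence of Markov mean field equilibria}

Fix initial distributions $\mu^i_0\in\Delta(S^i)$. Starting from $\K^i_0:=\{\mu^i_0\}$, define recursively
$$\Xi_t:=\prod_i\widehat{\K^i_t},\qquad\K^i_{t+1}:=\overline{\mathrm{conv}}\,\{\tau^iQ^i_\tau:\tau\in\Xi_t\},$$
and let $\Xi:=\prod_t\Xi_t$.

\begin{theorem}\label{thm:markov}
In case (P) or (B), suppose that (H1--H3) hold for this set $\Xi$. Then the game, with discounted or with total payoff, has a Markov mean-field equilibrium with $(\tau^i_0)_S=\mu^i_0$ for all $i$.
\end{theorem}

\emph{Proof:} Each $\Xi_t$ is nonempty and convex. We show by induction that it is compact and metrizable. For $t=0$ this is Lemma \ref{lem:compact}(b). The map $\tau\mapsto\tau^iQ^i_\tau$ is continuous on $\Xi_t$ by (H1) and Lemma \ref{lem:limit}(b). If $\Xi_t$ is compact and metrizable, the image of this map is compact, and Lemma \ref{lem:compact} gives the claim for $t+1$. Hence $\Xi$ is compact, convex and metrizable.

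For $\bt\in\Xi$, let $\Psi(\bt)$ consist of the flows $(\eta_t)\in\Xi$ such that, for all $i$ and $t$,
$$(\eta^i_0)_S=\mu^i_0,\qquad(\eta^i_{t+1})_S=\tau^i_tQ^i_{\tau_t},\qquad\eta^i_t\big(g^i_t(\cdot,\cdot,\bt)\big)=0,$$
where $g^i_t$ comes from Lemma \ref{lem:dp}. Combining the prescribed marginals with Borel selectors of the zeros of $g^i_t$ shows that $\Psi(\bt)\neq\emptyset$. The values of $\Psi$ are convex, and its graph is closed by Lemma \ref{lem:limit}. So $\Psi$ has a fixed point by Glicksberg's theorem. Disintegrate each $\tau^i_t$ and correct the kernel on a null set, as in the proof of Theorem \ref{thm:stat}. By Lemma \ref{lem:dp}, the resulting strategies and the flow form an equilibrium. $\Box$

\begin{remark}\rm
This contains Theorem 4 of \cite{W}, which builds on \cite{SBR}. In the notation used there, induction gives $\mu(w)\le\alpha^tM$ for $\mu\in\K^i_t$. Hence $|r^i|\le R+R\gamma^tw$ on $D^i\times\Xi_t$, and (H3) follows from $Q^i_\tau w\le\alpha w$ and $\alpha\beta\gamma<1$.

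For the total payoff, Theorem 8 in the arXiv version of \cite{W} requires $\alpha\le\gamma$ and $\alpha\gamma<1$, and hence $\alpha<1$. No stochastic kernel satisfies $Qw\le\alpha w$ with $\alpha<1$ and $w\ge1$, since iteration would give $1\le\alpha^nw(s)$ for all $n$. Theorem \ref{thm:markov} gives the intended conclusion under assumptions that can be met.
\end{remark}

\section{Concluding remarks.}

Suppose that the players interact only through their rewards, and that the transitions are weakly continuous, or are dominated and setwise continuous in the action. Then inequality (\ref{eq:drift}) describes exactly the dynamics for which every bounded regular reward admits a stationary discounted equilibrium. By Example \ref{ex:foster}, this is strictly stronger than the existence of an invariant distribution for each stationary strategy.

When the transitions depend on the mean field, our two conditions do not meet. Theorem \ref{thm:stat} uses Lyapunov pairs with a common moment and constant for all $\tau\in\T$. Theorem \ref{thm:conv} shows, in case (P), only that Lyapunov pairs must exist for all populations at some $\tau$. We do not have an exact criterion for such games, nor for undominated transitions in case (B).

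\end{document}
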